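\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\title{A short proof of the Houdr\'e--Kerchev bound for\\ longest common subsequences in hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two words over a finite alphabet are emitted jointly by an irreducible, aperiodic, time homogeneous Markov chain with finitely many states. Write $LC_n$ for the maximal length of a subsequence common to their first $n$ letters, $\gamma^*$ for the limit of $\E[LC_n]/n$, and $\beta^*$ for the $\beta$-mixing coefficient between the two words. We give a short proof of a theorem of Houdr\'e and Kerchev, whose main assertion is that $\E[LC_n]/n\ge\gamma^*-2\beta^*-O(\sqrt{\ln n/n})$. The proof cuts an optimal alignment in just two places, and it does not need their assumption that the emissions are symmetric.

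\medskip
\noindent\emph{Keywords:} Longest common subsequence; hidden Markov model; rate of convergence; coupling; necklace splitting.

\noindent\emph{Mathematics Subject Classification:} Primary 60C05; Secondary 60J10, 60F10.
\end{abstract}

\section{Introduction}

The similarity of two words can be measured by the number of letters that can be matched between them without crossings. Given $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ in a finite alphabet $\mathcal A$, an \emph{alignment} is a family of \emph{matches} $(i_s,j_s)$, $1\le s\le \ell$, with
\[
1\le i_1<\dots<i_\ell\le n,\qquad 1\le j_1<\dots<j_\ell\le m,\qquad X_{i_s}=Y_{j_s}.
\]
The largest possible $\ell$ is denoted by $LCS(X_1,\dots,X_n;Y_1,\dots,Y_m)$, or by $LC_n$ if $m=n$.

When all the letters are independent and identically distributed, $\E[LC_n]/n$ has a limit $\gamma^*$, as shown by Chv\'atal and Sankoff~\cite{CS}, and Alexander~\cite{A} proved that
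\[
0\le \gamma^*-\frac{\E[LC_n]}{n}\le C\sqrt{\frac{\ln n}{n}}.
\]
Rhee~\cite{R} simplified the proof by comparing $\E[LC_{4n}]$ with $\E[LC_{2n}]$. Lember, Matzinger and Torres~\cite{LMT} treated more general scores by counting the partitions of a long alignment into blocks.

Houdr\'e and Kerchev~\cite[Theorem 3.1]{HK} extended Alexander's bound to two words emitted by a finite, irreducible and aperiodic hidden chain with symmetric emissions, at the price of a term $2\beta^*$ which measures the dependence between the words. Their proof combines the partitions of~\cite{LMT} with Berbee's coupling in every block, Paulin's concentration inequality~\cite{P}, and Stirling estimates for the number of partitions. Khalifa~\cite{K} recently adapted the same partition argument to weighted edit distances between independent chains with a common transition matrix.

The proof given here has no partitions to count. The words are made independent once, at the outset. We then observe that every alignment of two words of length $2n$ contains a window with exactly $n$ letters of each word. The two pieces outside the window fit together into a second pair of words of length $n$, so that $\E[LC_{2n}]\le 2\E[LC_n]+O(\sqrt{n\ln n})$, and a sum over dyadic scales finishes the proof. The words are never interchanged, which is why symmetry is not needed. The only results quoted in the proof are Fekete's lemma and the Azuma--Hoeffding inequality.

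The ingredients have earlier sources. Deducing the rate from concentration and a doubling inequality is Rhee's strategy~\cite{R}. The window is the two-colour case of necklace splitting~\cite{GW,AW}, and Burago~\cite{Bu} used such a splitting of paths to obtain a doubling inequality for periodic metrics. Longer arguments which avoid symmetry, based on convexity, appear in~\cite{A2} and, for first passage percolation, in~\cite{T}. Our contribution is to use the window for alignments and to combine it with a single decoupling.

Section~\ref{s:CM} deals with the existence of $\gamma^*$, and Section~\ref{s:RC} with the rate. A complement on the role of $\beta^*$, not needed for the theorem, is proved in the Appendix.

\section{Mean convergence}\label{s:CM}

Throughout, $Z=(Z_i)_{i\ge1}$ is an irreducible, aperiodic, time homogeneous Markov chain on a finite set, with transition matrix $P$, initial distribution $\mu$ and stationary distribution $\pi$. Conditionally on $Z$, the pairs $(X_i,Y_i)\in\mathcal A^2$ are independent, and the law of the $i$th pair is determined by the state $Z_i$. We call $(Z,(X,Y))$ a \emph{hidden Markov model}. Its \emph{versions} are obtained by changing $\mu$, and a bar refers to the version started from $\pi$. As in~\cite{HK}, fix $k\ge1$ and $\ep\in(0,1)$ such that every entry of $P^k$ is at least $\ep$, and put
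\begin{equation}\label{eq:const}
\alpha=(1-\ep)^{1/k},\qquad c=(1-\ep)^{-2}.
\end{equation}

For points $p=(i,j)\le q=(i',j')$ of $\mathbb Z_+^2$, ordered coordinatewise, let
\[
L(p,q)=LCS(X_{i+1},\dots,X_{i'};Y_{j+1},\dots,Y_{j'}).
\]
Alignments can be concatenated, so
\begin{equation}\label{eq:super}
L(p,q)+L(q,r)\le L(p,r)\qquad\text{whenever } p\le q\le r.
\end{equation}

The next two statements are standard. They rest on Doeblin's coupling, as does~\cite[Section 2]{HK}.

\begin{lem}\label{lem:couple}
Any two versions of the model can be coupled so that they emit the same pair at every time $i>T$, where the random integer $T\ge0$ satisfies $\E[T]\le k/\ep$ and $\P(T>t)\le c\alpha^t$ for all real $t\ge0$.
\end{lem}

\begin{proof}
Run the two versions independently until their hidden chains first meet, at time $T+1$. From that time on, let them move and emit together. Independent chains in states $z$ and $z'$ agree $k$ steps later with probability $\sum_w P^k(z,w)P^k(z',w)\ge\ep$. Hence $\P(T>t)\le(1-\ep)^{\lfloor t/k\rfloor}$, which gives both bounds.
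\end{proof}

\begin{prop}\label{prop:mean}
For every $\mu$, the ratio $\E[LC_n]/n$ converges to $\gamma^*:=\sup_{m\ge1}\E[\overline{LC}_m]/m$, and
\begin{equation}\label{eq:start}
\bigl|\E[LC_n]-\E[\overline{LC}_n]\bigr|\le\min\Bigl(\frac{k}{\ep},\ \sqrt n+cn\alpha^{\sqrt n}\Bigr).
\end{equation}
\end{prop}

\begin{proof}
Couple the model with its stationary version as in Lemma~\ref{lem:couple}. Deleting the first $T$ matches of an alignment leaves only indices larger than $T$, so $|LC_n-\overline{LC}_n|\le\min(T,n)$. The mean of $\min(T,n)$ is at most $\E[T]$ and at most $\sqrt n+n\P(T>\sqrt n)$, which proves~\eqref{eq:start}. By~\eqref{eq:super} and stationarity, the sequence $\E[\overline{LC}_n]$ is superadditive. Fekete's lemma then gives $\E[\overline{LC}_n]/n\to\gamma^*$, and~\eqref{eq:start} transfers the limit to every $\mu$.
\end{proof}

\section{Rate of convergence}\label{s:RC}

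Write $X^{(n)}=(X_1,\dots,X_n)$, and similarly for other words. The $\beta$-mixing coefficient of $X^{(n)}$ and $Y^{(n)}$ is the total variation distance between their joint law and the product of their laws:
\[
\beta(n)=\frac12\sum_{u,w\in\mathcal A^n}\bigl|\P(X^{(n)}=u,\,Y^{(n)}=w)-\P(X^{(n)}=u)\,\P(Y^{(n)}=w)\bigr|.
\]
Projections do not increase total variation, so $\beta(n)$ is non-decreasing. Its limit is denoted by $\beta^*\in[0,1]$.

\begin{thm}\label{thm:main}
Let $(Z,(X,Y))$ be a hidden Markov model with a finite alphabet and a finite, irreducible, aperiodic, time homogeneous hidden chain. There is a constant $C$, depending only on $k$ and $\ep$, such that for all $n\ge2$,
\begin{equation}\label{eq:lower}
\frac{\E[LC_n]}{n}\ge\gamma^*-2\beta^*-C\sqrt{\frac{\ln n}{n}},
\end{equation}
and, with $\alpha$ and $c$ given by~\eqref{eq:const},
\begin{equation}\label{eq:upper}
\frac{\E[LC_n]}{n}\le\gamma^*+(1-\mathbf 1_{\mu=\pi})\Bigl(\frac1{\sqrt n}+c\alpha^{\sqrt n}\Bigr).
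\end{equation}
\end{thm}

This contains~\cite[Theorem 3.1]{HK}. There the emissions are assumed symmetric, the upper bound is~\eqref{eq:upper}, and the lower bound is~\eqref{eq:lower} with the further quantity $2/n+(1-\mathbf 1_{\mu=\pi})(1/\sqrt n+c\alpha^{\sqrt n})$ subtracted from its right-hand side.

We need two lemmas. The first is a known type of concentration bound~\cite{KR,P}, and we include its short proof by the coupling method of~\cite{CCKR}. Recall the Azuma--Hoeffding inequality~\cite{Az,H}: if the increments of a martingale $M_0,\dots,M_N$ are at most $d$ in absolute value, then $\P(M_N\le M_0-s)\le\exp(-s^2/(2Nd^2))$ for all $s\ge0$.

\begin{lem}\label{lem:conc}
Let $F$ be a real function of $(X_i,Y_i)_{i\le N}$ which changes by at most $b>0$ when one pair is changed. Then, for all $s\ge0$,
\[
\P(F\le\E[F]-s)\le\exp\Bigl(-\frac{s^2}{2Nb^2(1+k/\ep)^2}\Bigr).
\]
\end{lem}

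\begin{proof}
Let $M_t$ be the conditional mean of $F$ given the history $(Z_i,X_i,Y_i)_{i\le t}$. Take two possible histories which differ only at time $t$. Given either one, the process after time $t$ is a version of the model. By Lemma~\ref{lem:couple}, the two continuations can be coupled so that the complete outputs differ in at most $1+T$ pairs. The two values of $M_t$ therefore differ by at most $b(1+k/\ep)$. Since $M_{t-1}$ is an average of such values, $|M_t-M_{t-1}|\le b(1+k/\ep)$, and the Azuma--Hoeffding inequality applies.
\end{proof}

The second lemma is deterministic.

\begin{lem}\label{lem:window}
Let $v=(n,n)$ and, for $p\in\{0,\dots,n\}^2$, let
\[
S_p=L(0,p)+L(p,p+v)+L(p+v,2v).
\]
Then $L(0,2v)\le S_p+2$ for at least one $p$.
\end{lem}

\begin{proof}
Take an optimal alignment of $X^{(2n)}$ and $Y^{(2n)}$. Its matches do not cross, so the two words can be interleaved into one row of $4n$ letters, each word keeping its order, in which the two letters of every match are adjacent. For $0\le t\le 2n$, let $g(t)$ count the letters coming from $X$ in positions $t+1,\dots,t+2n$. Since $g(0)+g(2n)=2n$ and $|g(t+1)-g(t)|\le1$, there is a $t$ with $g(t)=n$. This window holds $n$ letters of each word.

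Let $p=(i,j)$, where $i$ and $j$ count the letters of $X$ and of $Y$ before the window, so that $i,j\le n$. Cutting the row at both ends of the window produces the three blocks of $S_p$ and destroys at most two matches.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound~\eqref{eq:upper} is immediate from Proposition~\ref{prop:mean}. For the lower bound, put $K=1+k/\ep^2$.

\smallskip
\noindent\emph{Decoupling.} Let $(Z',(X',Y'))$ be an independent copy of $(Z,(X,Y))$. Then $((Z,Z'),(X,Y'))$ is again a hidden Markov model, and all the $k$-step transition probabilities of its hidden chain are at least $\ep^2$. Let $a_n$ be the value of $\E[LC_n]$ for the stationary version of this decoupled model, and let $\gamma_0=\lim a_n/n$.

The laws of $(X^{(n)},Y^{(n)})$ and $(X^{(n)},Y'^{(n)})$ are at total variation distance $\beta(n)\le\beta^*$, and $LCS$ takes values in $[0,n]$ on such pairs. Together with~\eqref{eq:start} for the decoupled model, this gives
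\begin{equation}\label{eq:decouple}
\bigl|\E[LC_n]-a_n\bigr|\le n\beta^*+K,\qquad\text{and hence}\qquad|\gamma^*-\gamma_0|\le\beta^*.
\end{equation}

\noindent\emph{Doubling.} In this step, $L$ and $S_p$ refer to the stationary decoupled model. Its two words are independent and stationary, so they can be shifted separately, and $\E[L(p,q)]$ depends only on $q-p$. By~\eqref{eq:super}, for every $p\in\{0,\dots,n\}^2$,
\begin{equation}\label{eq:glue}
\E[S_p]=\E[L(0,p)]+a_n+\E[L(p,v)]\le 2a_n.
\end{equation}
By Lemma~\ref{lem:window} and the pigeonhole principle, there is a non-random $p$ for which the variable $F=L(0,2v)-S_p-2$ satisfies $\P(F\le0)\ge(n+1)^{-2}$. Changing one letter changes each of $L(0,2v)$ and $S_p$ by at most one, so Lemma~\ref{lem:conc} applies with $N=2n$, $b=4$ and $\ep^2$ in place of $\ep$. If $\E[F]>0$, the choice $s=\E[F]$ yields
\[
(n+1)^{-2}\le\exp\Bigl(-\frac{\E[F]^2}{64K^2n}\Bigr).
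\]
Since $\ln(n+1)\le2\ln n$ for $n\ge2$, we have $\E[F]\le16K\sqrt{n\ln n}$ whatever the sign of $\E[F]$. On the other hand, $\E[F]\ge a_{2n}-2a_n-2$ by~\eqref{eq:glue}. As $n\ln n\ge1$, it follows that
\begin{equation}\label{eq:double}
\frac{a_{2n}}{2n}-\frac{a_n}{n}\le 9K\sqrt{\frac{\ln n}{n}}\qquad\text{for all }n\ge2.
\end{equation}

\noindent\emph{Summation.} Add the inequalities~\eqref{eq:double} for $n,2n,4n,\dots$, using $\ln(2^rn)\le(r+1)\ln n$:
\begin{equation}\label{eq:sum}
\gamma_0-\frac{a_n}{n}\le C_0\sqrt{\frac{\ln n}{n}},\qquad\text{where}\quad C_0=9K\sum_{r\ge0}\sqrt{\frac{r+1}{2^r}}<\infty.
\end{equation}
Combining~\eqref{eq:decouple} and~\eqref{eq:sum} gives~\eqref{eq:lower} with $C=C_0+K$.
\end{proof}

\begin{rem}
(i) In~\cite{LMT,HK}, a block with $i$ letters of one word and $j$ of the other is completed to a square by a block of shape $(j,i)$, and symmetry is needed to compare their means. In~\eqref{eq:glue}, the two outer blocks already complete each other. The term $h(n)/n$ which pays for asymmetry in~\cite[Proposition 3.1]{HK} can therefore be deleted.

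(ii) The proof in~\cite{HK} also uses the coefficient between $(Z_i,X_i)_{i\le n}$ and $Y^{(n)}$. It is at least $\beta(n)$, so~\eqref{eq:lower} holds for that choice too.
\end{rem}

For independent words, we recover the rate of~\cite[Corollary 3.1]{HK} without assuming that the two models have the same parameters.

\begin{cor}
Let $X$ and $Y$ be words over a finite alphabet, emitted by two independent hidden Markov models whose hidden chains are finite, irreducible, aperiodic and time homogeneous. There is a constant $C$ such that, for all $n\ge2$,
\[
\gamma^*-C\sqrt{\frac{\ln n}{n}}\le\frac{\E[LC_n]}{n}\le\gamma^*+\frac Cn.
\]
\end{cor}

\begin{proof}
The pair of hidden chains is irreducible and aperiodic, it emits $(X,Y)$, and $\beta^*=0$. Apply~\eqref{eq:lower} and Proposition~\ref{prop:mean}.
\end{proof}

Like the bound in~\cite{HK}, inequality~\eqref{eq:lower} says nothing when $\beta^*=1$, and we claim no rate in that case. In every other case the mixing term can be dropped.

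\begin{prop}\label{prop:beta}
Under the assumptions of Theorem~\ref{thm:main}, if $\beta^*<1$, then the stationary words $\overline X$ and $\overline Y$ are independent, and~\eqref{eq:lower} holds without the term $2\beta^*$.
\end{prop}

The proof, given in the Appendix, is an instance of the classical fact that distinct ergodic laws are mutually singular.

\appendix

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
Fix $m\ge1$ and $u,w\in\mathcal A^m$. For $n\ge m$, let $R_n$ be the proportion of $t\in\{0,\dots,n-m\}$ such that $(X_{t+1},\dots,X_{t+m})=u$ and $(Y_{t+1},\dots,Y_{t+m})=w$. Define $R_n'$ in the same way from the decoupled pair $(X,Y')$, and put
\[
\rho=\P(\overline X^{(m)}=u,\,\overline Y^{(m)}=w),\qquad \rho'=\P(\overline X^{(m)}=u)\,\P(\overline Y^{(m)}=w).
\]
Lemma~\ref{lem:couple} gives $|\E[R_n]-\rho|\le k/(\ep(n-m+1))$. Lemma~\ref{lem:conc}, applied to $\pm R_n$ with $N=n$ and $b=m/(n-m+1)$, then shows that $R_n\to\rho$ in probability. Likewise $R'_n\to\rho'$ in probability. If $\delta:=|\rho-\rho'|/2$ were positive, we would have
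\[
\beta(n)\ge\P(|R_n-\rho|<\delta)-\P(|R_n'-\rho|<\delta)\longrightarrow1.
\]
Thus $\beta^*<1$ forces $\rho=\rho'$ for all $m$, $u$ and $w$, that is, $\overline X$ and $\overline Y$ are independent. Then $a_n=\E[\overline{LC}_n]$ and $\gamma_0=\gamma^*$. By~\eqref{eq:start}, $\E[LC_n]\ge a_n-K$, and~\eqref{eq:sum} completes the proof.
\end{proof}

\end{document}
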